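\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PS}{\textsc{PriceStream}}
\newcommand{\PW}{\textsc{PriceWindow}}

\begin{document}
\title{The Optimal Approximation Ratio for\\ Active Set Selection over Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Active set selection summarizes data by a subset $S$ that maximizes the information gain $\log\det(I+\sigma^{-2}K_{S,S})$. Wang, Li and Tan maintain such a subset over a sliding window under $d$ knapsack constraints, with an approximation ratio of about $\frac{1}{2+2d}$ in small memory. For one cardinality constraint the best known ratio is $\frac13$, and no method for general submodular functions can pass $\frac12$ even if elements never expire.

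We determine the optimal ratio for this problem when each element uses a small fraction of each budget. It is a constant $\alpha^*\approx0.612$. It does not depend on $d$, and it is the same for sliding windows as for append-only streams. Our deterministic framework \PW{} has ratio $(1-\sqrt{d\delta})(\alpha^*-\varepsilon)$, where $\delta$ is the largest cost, for every kernel and noise level. For normalized kernels it stores $O_{\varepsilon,d}(k\log k)$ elements, where $k$ bounds the solution size, whatever the window size $W$. Conversely, a ratio of $\alpha^*+\varepsilon$ requires $W/\mathrm{poly}(k)$ bits, even for randomized algorithms, one knapsack and the squared exponential kernel.
\end{abstract}

\section{Introduction}

Kernel methods are too expensive to run on a whole data stream, so they are run on a small \emph{active set}. A standard choice is the subset of largest information gain~\cite{ivm}. This objective is also a common benchmark for streaming submodular maximization~\cite{sieve,cnz,epasto,wlt}. Wang, Li and Tan~\cite{wlt} added two practical requirements: the subset must come from the $W$ most recent elements, and it must respect $d$ budgets at once. Active set selection is one of their two applications.

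Their guarantees pay for both requirements. First, the budgets reduce the append-only ratio to about $\frac1{1+d}$. Second, expiry halves this ratio unless the whole window is stored. A similar loss appears under a cardinality constraint, where the ratio falls from $\frac12$~\cite{sieve} to $\frac13$~\cite{epasto}. Yet the experiments in~\cite{wlt} show almost no loss from either source. This raises the question of what can really be guaranteed for active set selection. An argument that uses only submodularity cannot give more than $\frac12$~\cite{fnsz}.

In this paper, we answer the question exactly for small costs, and neither loss is necessary. We first design \PS{} for append-only streams. It replaces the budgets by prices, and it discards the elements that lie inside a growing ellipsoid. The best rule for growing the ellipsoid solves a scalar differential equation. We prove that this solution is operator monotone, which allows it to be applied to matrices.

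We then design \PW{} for sliding windows. Earlier frameworks delete a checkpoint when a later one has similar \emph{utility}. This is lossy, because two summaries of equal utility can react differently to the future. \PW{} instead finds a group of old checkpoints and a group of new ones whose \emph{averaged ellipsoids} nearly agree. The new group can then answer for everything the old group discarded, whatever arrives later. Such groups exist as soon as the number of checkpoints exceeds a constant.

Our contributions are as follows.
\begin{itemize}
\item We give a deterministic sliding-window algorithm with ratio $(1-\sqrt{d\delta})(\alpha^*-\varepsilon)$ and memory independent of $W$ (Theorem~\ref{thm:upper}). The constant $\alpha^*$ is defined by an explicit power series. We prove $0.61<\alpha^*\le\frac23$, and numerically $\alpha^*\approx0.612$.
\item We prove that $\alpha^*$ is optimal, already for append-only streams and one knapsack with arbitrarily small costs (Theorem~\ref{thm:lower}).
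\item We introduce a checkpoint index that carries an ellipsoid-based guarantee from append-only streams to sliding windows with arbitrarily small loss (Lemmas~\ref{lm:average} and~\ref{lm:index}).
\end{itemize}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:threshold} constructs $\alpha^*$. Sections~\ref{sec:ps} and~\ref{sec:pw} present the two frameworks. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:related} discusses earlier work and the ideas we take from it, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

\textbf{Data Stream \& Sliding Window.}
Elements $v_1,v_2,\ldots$ arrive in an arbitrary order and are read once. The active window at time $t$ is $A_t=\{v_{t'},\ldots,v_t\}$, where $t'=\max(1,t-W+1)$.

\textbf{Active Set Selection over Sliding Windows.}
Let $K$ be a positive semidefinite kernel and let $\sigma>0$. Choose vectors $a_v$ with $\langle a_u,a_v\rangle=\sigma^{-2}K(u,v)$. Dropping the customary factor $\frac12$, the utility is the monotone submodular function
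\[
f(S)=\ln\det(I+\sigma^{-2}K_{S,S})=\ln\det(I+M_S),\qquad M_S=\sum_{v\in S}a_va_v^\top .
\]
Each element has costs $c_1(v),\ldots,c_d(v)\in(0,\delta]$, where $d\delta<1$. A set $S$ is \emph{feasible} if $c_j(S)=\sum_{v\in S}c_j(v)\le1$ for all $j$. We write $\OPT_t$ for the largest utility of a feasible subset of $A_t$.

The algorithm is given an upper bound $k$ on the size of feasible sets. It is also given an interval $[m,\theta m]$, with $m>0$, that contains every $f(\{v\})$. For normalized kernels, such as the squared exponential kernel used in~\cite{wlt}, we have $\theta=1$. A cardinality constraint is the case $d=1$ with all costs $1/k$.

Our algorithms use exact real computation, and we count the elements they store. Each stored element carries $O(1)$ additional numbers. All matrix computations take place in the span of the stored and arriving vectors, so only kernel values are needed. The analysis works in any finite-dimensional space containing the vectors concerned.

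\textbf{Challenges.}
The value of an element depends on elements that arrive after it. Hence an algorithm can discard $v$ only if the stored elements compensate for $v$ in every future. Over a sliding window, those elements may expire before $v$ does. Table~\ref{tbl:notation} lists the quantities used to handle these two difficulties.

\begin{table}[h]
\centering\small
\caption{Frequently used notation}\label{tbl:notation}
\begin{tabular}{|c|l|}\hline
$\alpha,\beta$ & the ratio $\alpha^*$ and its complement $1-\alpha^*$\\
$\varphi,u,\kappa$ & the threshold function, its integral, and a binary relative entropy\\
$\Gamma,\lambda$ & a guess of the optimum and an accuracy parameter in $(0,1]$\\
$\pi,\tau_v,R_\pi(q)$ & budget prices, the price of $v$, and the profit of a weight vector $q$\\
$Y,E$ & the ellipsoid matrix and the surplus of a \PS{} instance\\
$D(Y),H(Y,O)$ & $\tr\kappa(Y)$ and $\ln\det(I+YM_O)$\\\hline
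\end{tabular}
\end{table}

\section{The Threshold Function}\label{sec:threshold}

In this section, we define $\alpha^*$ and a function $\varphi$ that drives both the algorithm and the lower bound.

\subsection{The Constant}

For $\alpha\in[0.6,\frac23]$ put $\beta=1-\alpha$. Define $s(y)=\sum_{n\ge0}p_ny^n$ by $p_0=\beta$ and
\[
(n\alpha+\beta)\,p_n=\Big(\frac n2-1\Big)\sum_{0<i<n}p_ip_{n-i}+\beta\sum_{0\le i<n}p_i\qquad(n\ge1).
\]
Comparing coefficients shows that this recurrence is equivalent to
\begin{equation}\label{eq:s}
(1-s)\,y\,s'=s\,(g-s),\qquad g(y)=\frac{\beta}{1-y}.
\end{equation}

\begin{lemma}\label{lm:constant}
The series converges on $[0,\alpha]$, and $0<ys'<s<1$ on $(0,\alpha)$. For some $\alpha\in(0.61,\frac23]$ we have $s(\alpha)=\alpha$.
\end{lemma}
\begin{proof}
By induction, each $p_n$ is positive, and is continuous and nonincreasing in $\alpha$. Also $p_n\le\sum_{0<i<n}p_ip_{n-i}+\sum_{i<n}p_i$. So the series has an algebraic majorant and a positive radius of convergence.

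Since $p_1=\beta^2<g'(0)$, we have $s<g$ for small $y>0$. At a first point $y<\alpha$ with $s=g<1$, equation~\eqref{eq:s} would give $s'=0<g'$, which is impossible. Hence the solution of~\eqref{eq:s} continues analytically along $(0,\alpha)$ with $\beta<s<g<1$, and $0<ys'<s$ follows. The coefficients are positive, so Pringsheim's theorem gives convergence on $[0,\alpha)$. Monotone convergence extends this to $y=\alpha$.

For fixed $y<\alpha$, the value $s(y)$ is continuous in $\alpha$ by dominated convergence. Together with $0<s'<1/y$, this shows that $s(\alpha)$ is continuous in $\alpha$. At $\alpha=0.61$, the first twelve terms of $s(\alpha)$ are at least
\[
.39,\ .0927,\ .0488,\ .0288,\ .0180,\ .0116,\ .0076,\ .0051,\ .0034,\ .0024,\ .0016,\ .0011,
\]
which sum to more than $0.61$.

At $\alpha=\frac23$, compare $s$ with $\hat s=4/(12-9y)$. We have $\hat s(0)=s(0)$ and $\hat s'(0)>s'(0)$. The inequality $(1-\hat s)y\hat s'>\hat s(g-\hat s)$ reduces to $(1-y)(1-\hat s)>\frac19$, which holds on $(0,\frac23)$. So $s$ cannot reach $\hat s$ on this interval, and $s(\frac23)\le\hat s(\frac23)=\frac23$. The intermediate value theorem completes the proof.
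\end{proof}

From now on $\alpha=\alpha^*$ is such a root. Theorems~\ref{thm:upper} and~\ref{thm:lower} apply to any root, so they also show that it is unique.

By Lemma~\ref{lm:constant}, $w=y/s(y)$ increases from $0$ to $1$ on $[0,\alpha]$. Let $y(w)$ be the inverse function, which is analytic on $[0,1)$. Define
\[
\kappa(y)=\alpha\ln\frac\alpha y+\beta\ln\frac\beta{1-y}\ \ge0,\qquad\text{so that}\quad\kappa'(y)=\frac{y-\alpha}{y(1-y)}.
\]
With $s=y/w$, equation~\eqref{eq:s} becomes
\begin{equation}\label{eq:y}
w\frac{dy}{dw}=\frac{y(1-y)(1-s)}{\alpha-y},\qquad\text{that is,}\qquad w\frac{d}{dw}\kappa(y)=s-1 .
\end{equation}

\subsection{Operator Monotonicity}

An ellipsoid that justified discarding an element must never shrink in any direction. Scalar monotonicity of $y(w)$ does not ensure this, so we need the following stronger property.

\begin{lemma}\label{lm:pick}
If $0\prec A\preceq B\preceq I$, then $y(A)\preceq y(B)$.
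\end{lemma}
\begin{proof}
By L\"owner's theorem~\cite[Chapter~V]{bhatia}, a real function on an open interval is operator monotone if it continues analytically to a map of the upper half-plane into itself. We verify this for $y$ on $(0,1)$. The endpoint $1$ follows by continuity.

Fix $\vartheta\in(0,\pi)$ and follow the ray $w=e^{t+i\vartheta}$ from $t=-\infty$. A dot denotes $d/dt$. Put $b=1/s-1$. Then~\eqref{eq:y} reads
\begin{equation}\label{eq:b}
\dot b=1-\frac{\beta b}{\alpha-y},\qquad y=\frac{w}{1+b}.
\end{equation}
We claim that the solution exists for all $t$ and satisfies
\begin{equation}\label{eq:region}
\Im y>0,\qquad \Im b<0,\qquad \Re b>0 .
\end{equation}
This holds for small $|w|$. Indeed, $y$ and $s$ are real analytic in $w$ with positive derivatives at $0$, and $b(0)=\alpha/\beta$.

While~\eqref{eq:region} holds, $\chi=\arg s$ lies in $(0,\frac\pi2)$ and $\arg y=\vartheta+\chi$ lies in $(\vartheta,\pi)$. Hence $|\alpha-y|\ge\alpha\sin\vartheta$ and $|1+b|\ge1$. So~\eqref{eq:b} stays regular, and $b$ stays bounded in finite time.

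Let $\eta=-\arg(1-y)\in(0,\pi)$. By~\eqref{eq:y}, the quantity $\Im\kappa(y)=\beta\eta-\alpha\chi-\alpha\vartheta$ has derivative $\Im s>0$. Both $\eta$ and $\chi$ tend to $0$ as $t\to-\infty$. Therefore $\beta\eta\ge\alpha\chi$, and so $\eta\ge\chi$.

Suppose that~\eqref{eq:region} fails for the first time. In each case below, the vanishing quantity has a derivative of the wrong sign.

\textbf{Case 1}: $\Im y=0$. Then $y<0$ and $\Im s>0$, so~\eqref{eq:y} gives $\Im\dot y>0$.

\textbf{Case 2}: $\Im y>0$ and $b$ is real and positive. Then~\eqref{eq:b} gives $\Im\dot b<0$.

\textbf{Case 3}: $\Im y>0$ and $\Re b=0$. If $b=0$, then $\dot b=1$. Otherwise $b=-i\tan\chi$ with $0<\chi<\frac\pi2$, and
\[
\Im\frac1{\alpha-y}\le\frac1{\Im y}=\cot(\vartheta+\chi)+\cot\eta\le2\cot\chi .
\]
Thus $\Re\dot b=1-\beta\tan\chi\cdot\Im\frac1{\alpha-y}\ge1-2\beta>0$.

This proves the claim. The germ of $y$ at $0$ therefore continues along every ray of the upper half-plane, and along $[0,1)$. Continuation along rays defines a single holomorphic function on an open star-shaped domain. This function has $\Im y>0$ whenever $\Im w>0$.
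\end{proof}

The \emph{threshold function} is $\varphi(\mu)=y\big(\frac1{1+\mu}\big)$ for $\mu\ge0$. Let $u(\mu)=\int_0^\mu\varphi$.

\begin{lemma}\label{lm:phi}
The threshold function has the following properties.
\begin{enumerate}
\item[(a)] $\varphi(0)=\alpha$ and $0<\varphi(\mu)\le\alpha/(1+\mu)$.
\item[(b)] $\ln(1+\mu)=u(\mu)+\kappa(\varphi(\mu))$.
\item[(c)] If $0\preceq M\preceq M'$, then $\varphi(M')\preceq\varphi(M)$.
\item[(d)] If $1+\mu'=e^{\zeta}(1+\mu)$ with $\zeta\ge0$, then $\varphi(\mu)\le e^{\lambda+4\zeta/\lambda}\varphi(\mu')$ for all $\lambda\in(0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $s\le s(\alpha)=\alpha$. For (b), integrate~\eqref{eq:y}. Part (c) follows from Lemma~\ref{lm:pick}, because inversion reverses the order. For (d), let $h=\ln(\varphi(\mu)/\varphi(\mu'))$. By (b) and the bound $-y\kappa'(y)\ge\alpha-y$ on $(0,\alpha]$,
\[
\zeta\ge\kappa(\varphi(\mu'))-\kappa(\varphi(\mu))\ge\alpha\int_0^h(1-e^{-t})\,dt\ge\frac\lambda4(h-\lambda).\qedhere
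\]
\end{proof}

\section{The PriceStream Framework}\label{sec:ps}

In this section, we treat append-only streams with fixed prices. We then show how solutions for different prices combine into one feasible set.

\subsection{The PriceStream Algorithm}

Fix a price vector $\pi\in\mathbb R_{\ge0}^d$ and write $|\pi|=\sum_j\pi_j$. Put $\tau_v=\sum_j\pi_jc_j(v)$ and $r_v=e^{\tau_v}-1$. For weights $q_v\in[0,1]$, let $M_q=\sum_vq_va_va_v^\top$, and define the \emph{profit}
\[
R_\pi(q)=\ln\det(I+M_q)-\sum_vr_vq_v .
\]
Algorithm~\ref{alg:ps} gives each arriving element a weight. It stores the element only if this weight has a noticeable effect. An instance is \emph{full} once $R_\pi(q)\ge\Gamma$, and it then ignores further input.

\begin{algorithm}[h]
\caption{\PS$(\pi,\Gamma,\lambda)$}\label{alg:ps}
\begin{algorithmic}[1]
\State $q\gets0$, \ $\zeta\gets\lambda^2\Gamma/(4k)$
\For{each arriving element $v$, while $R_\pi(q)<\Gamma$}
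\State Let $G(z)=\tr u(M_q+za_va_v^\top)-\tr u(M_q)-zr_v$
\State Let $z^*$ maximize $G$ on $[0,1]$
\If{$\ln\big(1+z^*a_v^\top(I+M_q)^{-1}a_v\big)\ge\zeta$}
\State Store $v$ with $q_v\gets z^*$ and $e_v\gets G(z^*)$
\Else
\State Discard $v$, with $q_v=e_v=0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{matrix} of an instance is $Y=\varphi(M_q)$, and its \emph{surplus} is $E=\sum_ve_v$. Each $e_v$ is nonnegative. We have $0\prec Y\preceq\alpha I$, and $Y$ only decreases over time by Lemma~\ref{lm:phi}(c).

\subsection{Theoretical Analysis}

We first show that every processed element is short when measured by $Y$ (Lemma~\ref{lm:cover}). Next, we show that the profit compensates for any set of short elements (Lemma~\ref{lm:value}). Finally, we turn profit into utility (Lemma~\ref{lm:round}). Put $\hat\tau_v=e^\lambda\tau_v+\lambda\Gamma/k$.

\begin{lemma}\label{lm:cover}
At all times after $v$ is processed, $1+a_v^\top Ya_v\le e^{\hat\tau_v}+e_v$.
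\end{lemma}
\begin{proof}
Since $Y$ decreases, it suffices to check the moment just after $v$ is processed. Write $a=a_v$, and let $M$ be the value of $M_q$ before $v$ arrives. The derivative $G'(z)=a^\top\varphi(M+zaa^\top)a-r_v$ is nonincreasing by Lemma~\ref{lm:phi}(c). So $G'(z^*)\le0$ if $z^*<1$, and $G'(z^*)\le G(z^*)$ if $z^*=1$. If $v$ is stored, this gives $a^\top Ya\le r_v+e_v$, as required.

If $v$ is discarded and $z^*=1$, then $1+a^\top Ya\le1+a^\top(I+M)^{-1}a<e^\zeta\le e^{\hat\tau_v}$.

If $v$ is discarded and $z^*<1$, then $I+M+z^*aa^\top\preceq e^\zeta(I+M)$. By Lemma~\ref{lm:phi}(d) and (c),
\[
\varphi(M)\preceq e^{\lambda+\lambda\Gamma/k}\,\varphi\big(e^\zeta(I+M)-I\big)\preceq e^{\lambda+\lambda\Gamma/k}\,\varphi(M+z^*aa^\top).
\]
Hence $1+a^\top Ya\le e^{\lambda\Gamma/k}(1+e^\lambda r_v)\le e^{\hat\tau_v}$ by Bernoulli's inequality.
\end{proof}

For $0\prec Y\prec I$ let $D(Y)=\tr\kappa(Y)\ge0$. For $Y\succ0$ and a set $O$ let
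\[
H(Y,O)=\ln\det(I+YM_O)=\ln\det\big(I+(a_u^\top Ya_v)_{u,v\in O}\big).
\]
The function $H$ is increasing and concave in $Y$. By Fischer's determinant inequality it is subadditive in $O$. Lemma~\ref{lm:cover} therefore gives, for every set $O$ of processed elements,
\begin{equation}\label{eq:cover}
H(Y,O)\le\sum_{v\in O}\ln(1+a_v^\top Ya_v)\le\hat\tau(O)+\sum_{v\in O}e_v .
\end{equation}
The inequality of Lemma~\ref{lm:cover} is linear in $(Y,e_v)$. So~\eqref{eq:cover} remains true when $Y$ and $e_v$ are averaged over several instances that have all processed $O$.

\begin{lemma}\label{lm:value}
We have $R_\pi(q)=D(Y)+E$. For every set $O$, processed or not,
\[
R_\pi(q)\ge\alpha f(O)-H(Y,O)+E .
\]
\end{lemma}
\begin{proof}
Telescoping gives $E=\tr u(M_q)-\sum_vr_vq_v$, so the identity follows from Lemma~\ref{lm:phi}(b). Next, write
\[
Y^{-1}+M_O=\alpha\cdot\frac{I+M_O}{\alpha}+\beta\cdot\frac{Y^{-1}-I}{\beta}.
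\]
Apply the concavity of $\ln\det$, and add $\ln\det Y$ to both sides. The result is $H(Y,O)\ge\alpha f(O)-D(Y)$.
\end{proof}

\textbf{The Complexity of \PS.}
Lemma~\ref{lm:phi}(a,b) gives $D(Y)\ge\beta\ln\det(I+M_q)$. Thus $\ln\det(I+M_q)<3\Gamma$ until the instance is full. Each stored element raises this quantity by at least $\zeta$. An instance therefore stores at most $12k/\lambda^2+1$ elements.

\medskip
The rounding step uses the regularized determinantal point process of~\cite{dlm}, at prices for which its expected costs fit the budgets.

\begin{lemma}\label{lm:round}
Let $X$ be a finite set of elements, and let $Q\subseteq[0,1]^X$ be compact and convex with $0\in Q$. Suppose that $\max_{q\in Q}R_\pi(q)+|\pi|\ge T$ for all $\pi\in\mathbb R^d_{\ge0}$. Then $X$ has a feasible subset of utility at least $(1-\sqrt{d\delta})\,T$.
\end{lemma}
\begin{proof}
Let $\nu_q$ include each $v$ independently with probability $q_v$. Since $\det(I+M_q)$ is affine in each $q_v$,
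\[
\mu_q(S)=\nu_q(S)\,e^{f(S)}/\det(I+M_q)
\]
is a probability distribution. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Ex_{\mu_q}[\tau(S)-f(S)]\le\ln\Ex_{\mu_q}e^{\tau(S)-f(S)}=\sum_v\ln(1+q_vr_v)-\ln\det(I+M_q)\le-R_\pi(q).
\end{equation}

Choose $P$ with $e^{Pc_j(v)}-1>\|a_v\|^2$ for all $j$ and all $v\in X$. Consider a two-player game. One player picks $q\in Q$ to maximize $R_\pi(q)$. The other picks $\pi\in[0,P]^d$ to maximize $\sum_j\pi_j(\Ex_{\mu_q}c_j(S)-1)$. The strategy sets are compact and convex, and each payoff is continuous and concave in its owner's strategy. Hence a pure equilibrium $(q,\pi)$ exists~\cite{glicksberg}.

If some $\pi_j=P$, then $q=0$ is the only best response, because $R_\pi(q)\le\sum_vq_v(\|a_v\|^2-r_v)$. The only best response to $q=0$ is $\pi=0$, a contradiction. So every $\pi_j<P$. It follows that $\Ex_{\mu_q}c_j(S)\le1$, with equality when $\pi_j>0$. Thus $\Ex_{\mu_q}\tau(S)=|\pi|$, and~\eqref{eq:jensen} gives $\Ex_{\mu_q}f(S)\ge T$.

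For $q\in(0,1)^X$, the probabilities $\mu_q(S)$ are proportional to the principal minors of a positive definite matrix. Such a distribution is a determinantal point process, so its inclusion events are pairwise nonpositively correlated~\cite{kt}. By continuity this holds for all $q$. Hence each $c_j(S)$ has variance at most $\delta$. The overflow $\varrho(S)=\max_j(c_j(S)-1)^+$ therefore has mean at most $\sqrt{d\delta}$.

It remains to repair $S$. Order its elements, and let $g_v\ge0$ be the marginal gain of $v$ over its predecessors. Then $g(S)=f(S)$, and $f(S')\ge g(S')$ for all $S'\subseteq S$. Maximize $\sum_vg_vz_v$ over $z\in[0,1]^S$ subject to $\sum_vc_j(v)z_v\le1-d\delta$ for all $j$. The constant vector $(1-d\delta)/(1+\varrho(S))$ satisfies these constraints. An optimal vertex has at most $d$ fractional coordinates. Rounding them up gives a feasible set $S'$ with
\begin{equation}\label{eq:repair}
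(1+\varrho(S))\,f(S')\ge(1-d\delta)\,f(S).
\end{equation}
Bound $f(S')$ by the best feasible utility in $X$ and take expectations. That utility is at least $\frac{1-d\delta}{1+\sqrt{d\delta}}T=(1-\sqrt{d\delta})T$.
\end{proof}

\section{The PriceWindow Framework}\label{sec:pw}

In this section, we carry the guarantee of \PS{} over to sliding windows.

\subsection{The PriceWindow Algorithm}

\PW{} runs one index for each pair $(\Gamma,\pi)$. Here $\Gamma=2^im$ with $0\le i\le\lceil\log_2k\theta\rceil$. The \emph{grid} of prices for $\Gamma$ consists of the vectors $\pi$ with $|\pi|\le2\Gamma$ whose coordinates are nonnegative multiples of $\lambda\Gamma/d$.

\textbf{Checkpoints and Witnesses.}
An index keeps checkpoints $x_1<x_2<\cdots$. Each checkpoint $x_i$ has a \PS{} instance started at $v_{x_i}$. Two consecutive checkpoints with $x_{i+1}>x_i+1$ form a \emph{gap}. Each gap has a set of \emph{witnesses}, which are instances started at or after $x_{i+1}$. An instance is kept as long as it belongs to a checkpoint or is a witness of a current gap.

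Algorithm~\ref{alg:pw} gives the update, with $L=\lceil\lambda^{-2}\rceil$ and $n_0=2^{L+1}\lceil1/\lambda\rceil$. Witnesses are always chosen afresh from the instances of current checkpoints. For this reason, errors do not accumulate when gaps merge.

\begin{algorithm}[h]
\caption{\PW: the index for $(\Gamma,\pi)$}\label{alg:pw}
\begin{algorithmic}[1]
\For{$t\gets1,2,\ldots$}
\State Append the checkpoint $t$ with a new instance of \PS$(\pi,\Gamma,\lambda)$
\State Pass $v_t$ to every kept instance
\If{some checkpoint has a full instance}
\State Delete all checkpoints older than the newest such checkpoint\label{ln:full}
\EndIf
\If{there are $n_0$ checkpoints}
\State Among $x_2,x_4,x_6,\ldots$, choose $2^L$ whose surpluses differ by at most $\lambda\Gamma$\label{ln:choose}
\State Apply Lemma~\ref{lm:average} to their matrices in time order, obtaining blocks $\mathcal A$ and $\mathcal B$
\State Delete all checkpoints strictly between $\max\mathcal A$ and $\min\mathcal B$\label{ln:merge}
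\State Make the instances of $\mathcal B$ the witnesses of the new gap
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

After Line~\ref{ln:full}, only $x_1$ can be full. All other checkpoints have $D(Y)+E<\Gamma$ by Lemma~\ref{lm:value}. So Line~\ref{ln:choose} is possible by the pigeonhole principle, and Lemma~\ref{lm:average} applies. Line~\ref{ln:merge} deletes at least one odd-numbered checkpoint. Hence there are never more than $n_0$ checkpoints.

\textbf{Post-Processing.}
At time $t$, the solution $S_t$ is the best feasible subset of the stored active elements. Section~\ref{sec:discussion} gives a way to avoid exhaustive search.

\subsection{Theoretical Analysis}

We first prove that suitable blocks exist (Lemma~\ref{lm:average}). We then show that the witnesses of a gap serve every window that starts inside it (Lemma~\ref{lm:index}). The approximation ratio follows (Theorem~\ref{thm:upper}).

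\begin{lemma}\label{lm:average}
Let $Y_1,\ldots,Y_{2^L}$ satisfy $0\prec Y_j\preceq\alpha I$ and $D(Y_j)\le\Gamma$. From these matrices alone, one can find a block of indices $\mathcal A$ followed by a block $\mathcal B$ whose mean matrices $A$ and $B$ satisfy
\[
H(B,O)\le e^\lambda H(A,O)+6\lambda\Gamma\qquad\text{for every set }O.
\]
\end{lemma}
\begin{proof}
Place the matrices at the leaves of a complete binary tree, and give each node the mean of its leaves. The average of $D$ over a level is at most $\Gamma$ at the leaves and at least $0$ at the root. So some node has children with means $A$ and $B$ such that
\[
\tfrac12D(A)+\tfrac12D(B)-D\big(\tfrac{A+B}2\big)\le\Gamma/L\le\lambda^2\Gamma .
\]
Up to an additive constant, $D(Y)=-\alpha\ln\det Y-\beta\ln\det(I-Y)$, and both terms are convex. Let $e^{h_i}$ be the eigenvalues of $Z=A^{-1/2}BA^{-1/2}$. Since $\alpha>\frac12$,
\[
\sum_i\ln\cosh\frac{h_i}2=\ln\det\frac{A+B}2-\frac{\ln\det A+\ln\det B}2\le2\lambda^2\Gamma .
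\]
Take the tangent of the convex function $\ln\cosh\frac h2$ at $h=2\lambda$, and use $\ln\cosh\lambda\ge\frac\lambda2\tanh\lambda$. For $h\ge\lambda$ this gives $\ln\cosh\frac h2\ge\frac{\tanh\lambda}2(h-\lambda)\ge\frac\lambda3(h-\lambda)$. Hence $\sum_i(h_i-\lambda)^+\le6\lambda\Gamma$.

Let $C=A^{1/2}\max(Z,e^\lambda)A^{1/2}$, where the maximum acts on eigenvalues. Then $C\succeq B$ and $C\succeq e^\lambda A$. The function $H(Y,O)-\ln\det Y=\ln\det(Y^{-1}+M_O)$ is decreasing in $Y$. Therefore
\[
H(B,O)\le H(C,O)\le H(e^\lambda A,O)+\ln\frac{\det C}{\det(e^\lambda A)}\le e^\lambda H(A,O)+\sum_i(h_i-\lambda)^+ .\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:index}
For every time $t$ and every feasible $O\subseteq A_t$, the index for $(\Gamma,\pi)$ keeps an instance that started at or after $t'$ and has
\[
R_\pi(q)\ge\min\{\Gamma,\ \alpha f(O)-|\pi|-28\lambda\Gamma\}.
\]
\end{lemma}
\begin{proof}
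Since $O$ is feasible and $e^\lambda\le1+2\lambda$, we have $\hat\tau(O)\le|\pi|+5\lambda\Gamma\le7\Gamma$. We may assume that no kept instance started at or after $t'$ is full. Either $x_1=1$ or $x_1$ is full, so this assumption gives $t'\ge x_1$.

\textbf{Case 1}: $t'$ is a checkpoint. Its instance has processed $O$. Lemma~\ref{lm:value} and~\eqref{eq:cover} give $R_\pi(q)\ge\alpha f(O)-\hat\tau(O)$.

\textbf{Case 2}: $t'$ lies strictly inside a gap. Let this gap have been created at time $t_0\le t$ from blocks $\mathcal A$ and $\mathcal B$. Let $A,B$ be their mean matrices and $E_A,E_B$ their mean surpluses at time $t_0$. Split $O$ into the set $O_1$ that arrived by time $t_0$ and the remainder $O_2$.

Every instance in $\mathcal A$ started before $t'$ and was not full at time $t_0$. So each of them had processed $O_1$. The averaged form of~\eqref{eq:cover} gives $H(A,O_1)\le\hat\tau(O_1)+E_A\le8\Gamma$. By Lemma~\ref{lm:average} and $E_A\le E_B+\lambda\Gamma$,
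\begin{equation}\label{eq:old}
H(B,O_1)\le\hat\tau(O_1)+E_B+23\lambda\Gamma .
\end{equation}

Every witness $j\in\mathcal B$ started after $t'$ and has processed $O_2$. Write $Y_j(\cdot)$ and $E_j(\cdot)$ for its matrix and surplus as functions of time. Subadditivity, the relation $Y_j(t)\preceq Y_j(t_0)$, and~\eqref{eq:cover} give
\[
H(Y_j(t),O)\le H(Y_j(t_0),O_1)+\hat\tau(O_2)+E_j(t)-E_j(t_0).
\]
By Lemma~\ref{lm:value}, the profit of $j$ at time $t$ is at least
\[
\alpha f(O)-\hat\tau(O_2)-H(Y_j(t_0),O_1)+E_j(t_0).
\]
Average over $j\in\mathcal B$, and use the concavity of $H$ and~\eqref{eq:old}. The mean profit is at least $\alpha f(O)-\hat\tau(O)-23\lambda\Gamma$, so some witness has the required profit.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,\frac12)$ and $\lambda=\varepsilon/60$. At every time $t$, \PW{} returns a feasible set $S_t\subseteq A_t$ with
\[
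f(S_t)\ge(1-\sqrt{d\delta})(\alpha^*-\varepsilon)\,\OPT_t .
\]
It stores $2^{O(1/\varepsilon^2)}\cdot O(1/\varepsilon)^d\cdot k\log(2k\theta)$ elements.
\end{theorem}
\begin{proof}
Since $m\le\OPT_t\le k\theta m$, some guess satisfies $\OPT_t\le\Gamma\le2\OPT_t$. For each grid price of this guess, take the most profitable kept instance started at or after $t'$. Let $Q$ be the convex hull of $0$ and the weight vectors of these instances. They are supported on stored active elements.

We check the hypothesis of Lemma~\ref{lm:round} with $T=\alpha\OPT_t-29\lambda\Gamma\le\Gamma$. If $|\pi|>\Gamma$, take $q=0$. Otherwise round $\pi$ up to a grid price $\pi'$, so that $|\pi'|\le|\pi|+\lambda\Gamma$. Since $R_\pi\ge R_{\pi'}$, Lemma~\ref{lm:index} gives $q\in Q$ with $R_\pi(q)+|\pi|\ge T$. Finally, $T\ge(\alpha-58\lambda)\OPT_t$, and the ratio follows.

For the memory, there are $O(\log(2k\theta))$ guesses and at most $(e(1+2/\lambda))^d$ prices per guess. Each index keeps at most $n_0(1+2^L)$ instances, each with $O(k/\lambda^2)$ elements.
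\end{proof}

\subsection{Discussion}\label{sec:discussion}

Algorithm~\ref{alg:pw} never uses $W$. One summary therefore answers queries for all window sizes, including time-based windows.

For fixed $\varepsilon$ and $d$, randomized post-processing can run in time polynomial in the summary size and $\max_v\|a_v\|^2$. The latter equals $\sigma^{-2}$ for normalized kernels. To see this, note that the derivative of the measure $\nu_q(S)e^{f(S)}$ with respect to $q_v$ has $\ell_1$-norm at most $(2+\|a_v\|^2)\det(I+M_q)$. So $\|\partial\mu_q/\partial q_v\|_1\le2(2+\|a_v\|^2)$. The polytope $Q$ has $O_{\varepsilon,d}(1)$ vertices. Hence a polynomial-size grid in $Q$ contains a point whose distribution is within total variation distance $\lambda$ of the equilibrium distribution.

For each guess and each point of this grid, sample the determinantal process~\cite{kt} and repair the sample as in Lemma~\ref{lm:round}. Return the best result. By~\eqref{eq:repair}, we have $f(S')\ge(1-d\delta)f(S)-\varrho(S)\OPT_t$. So the expected utility is at least $(\alpha^*-\varepsilon-2\sqrt{d\delta})\OPT_t$.

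\section{The Lower Bound}\label{sec:lower}

In this section, we show that $\alpha^*$ cannot be improved. An algorithm may use unlimited computation and free random bits. We charge only for the bits it keeps between arrivals. It reports a feasible set by naming positions in the stream. The whole stream fits in one window, so nothing expires.

\subsection{The Hard Stream}

Parametrize the curve $(w,y)$ of Section~\ref{sec:threshold} by a variable $x$ such that
\[
\frac{dx}{x}=\frac{dy}{w-y}=\frac{s}{1-s}\cdot\frac{dy}y,\qquad x=1\text{ at }y=\alpha .
\]
Since $\beta\le s\le\alpha$, the variable $x$ ranges over $(0,1]$, and $\ln\frac1w\le\ln\frac1y=O(1+\ln\frac1x)$. In this section, $w(x)$ and $y(x)$ denote the resulting functions of $x$. By construction $(xy)'=w$. Define
\[
\Lambda=\frac{\alpha-y}{\beta y},\qquad\tau=\ln(1+y\Lambda),\qquad\psi(w)=w-1-\ln w .
\]
Direct substitution gives
\begin{equation}\label{eq:tight}
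\alpha\ln(1+\Lambda)=\tau+\kappa(y).
\end{equation}

Fix a small $\rho>0$ and integers $n$ and $N$. The stream has one \emph{round} for each integer $i\in[\rho n,(1-\rho)n]$, in decreasing order of $i$. Round $i$ has an $i$-dimensional subspace $J_i\subseteq\mathbb R^n$, and the first subspace is fixed.

Round $i$ presents $N$ independent centered Gaussian vectors $a_v$ in $J_i$, with variance $\Lambda(i/n)/i$ in each direction. One of them, $z_i$, is chosen uniformly and secretly, and is called \emph{special}. The next subspace is $J_{i-1}=J_i\cap z_i^\perp$. Each element of round $i$ costs $\tau(i/n)/\sum_{j}\tau(j/n)$, where $j$ ranges over the rounds.

Constants below may depend on $\rho$. All costs are $\Theta(1/n)$, so we can take $k=\Theta(n)$. The special vectors are orthogonal, and their total cost is $1$. Their squared norms concentrate at $\Lambda(i/n)$. Hence
\begin{equation}\label{eq:opt}
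\Ex\,\OPT\ge nV-o(n),\qquad V=\int_\rho^{1-\rho}\ln(1+\Lambda)\,dx .
\end{equation}

\subsection{Theoretical Analysis}

We show that a small-memory algorithm misses all special elements (Lemma~\ref{lm:miss}). We then bound the utility of the remaining elements (Lemmas~\ref{lm:decoy} and~\ref{lm:integral}).

\begin{lemma}\label{lm:miss}
If $N\ge n^4$, an algorithm with at most $N/n^3$ bits reports a special element with probability $O(n^{-1/2})$.
\end{lemma}
\begin{proof}
Fix the algorithm's random bits and a round, and condition on everything before that round. Let $X_1,\ldots,X_N$ be its vectors, $\iota$ its special index, and $\Pi$ the memory at its end. By independence, the mutual informations satisfy $\sum_j\mathrm I(X_j;\Pi)\le N/n^3$.

Let $X'$ be a fresh copy of $X_1$. By Pinsker's and Jensen's inequalities, the triples $(\Pi,\iota,X_\iota)$ and $(\Pi,\iota,X')$ are within total variation distance $n^{-3/2}$. The output is a function of $\Pi$, the third component, and fresh randomness. Under the second law it is independent of $\iota$, so it contains position $\iota$ with probability at most $k/N$. Summing over the rounds gives $n(k/N+n^{-3/2})=O(n^{-1/2})$.
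\end{proof}

\begin{lemma}\label{lm:decoy}
For each $\eta>0$ there is $c\in(0,1]$ such that the following holds for large $n$ and $N\le e^{cn}$. With probability $1-e^{-\Omega(n^2)}$, every feasible set $S$ without special elements has
\[
f(S)\le n\Big(\int_\rho^{1-\rho}\tau\,dx+\int_0^1\psi(w)\,dx+\eta\Big).
\]
\end{lemma}
\begin{proof}
Condition on the special vectors and their positions. Choose an orthonormal basis whose first $i$ vectors span $J_i$ for every round $i$. In this basis, all coordinates of all non-special vectors are independent centered Gaussians.

Fix $S$. By the Cauchy--Binet formula, $\Ex\det(I+M_S)$ is a sum over the partial matchings between $S$ and the $n$ coordinates. Each matching contributes the product of the corresponding variances. In particular, raising variances can only increase this expectation.

Group the rounds into $O(\sqrt n)$ \emph{types} of at most $\sqrt n$ consecutive rounds. Give every element of a type the largest variance and the largest subspace that occur in that type. Let $\gamma_{hj}$ be the resulting variance of type $h$ in coordinate $j$. Let $n_h$ be the number of elements of $S$ of type $h$, and ignore types with $n_h=0$. Put
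\[
P(z)=\prod_{j=1}^n\Big(1+\sum_hz_h\gamma_{hj}\Big).
\]
The matching sum is obtained from $P$ by replacing each power $z_h^l$ with $n_h(n_h-1)\cdots(n_h-l+1)$. For any $z_h>0$, this number is at most $n_h!\,e^{z_h}z_h^{l-n_h}$. Therefore
\begin{equation}\label{eq:capacity}
\Ex\det(I+M_S)\le P(z)\prod_hn_h!\,e^{z_h}z_h^{-n_h}.
\end{equation}

Let $w_j$ be the mean of $w(x)$ on $[\frac{j-1}n,\frac jn]$. Since $(xy)'=w$, we have $\sum_{j\le i}w_j=i\,y(i/n)$. Put $r_h=\sum_j\gamma_{hj}w_j$. By uniform continuity on $[\rho,1-\rho]$, we have $\ln(1+r_h)\le\tau(i/n)+o(1)$ for every round $i$ of type $h$.

Choose $z_h=n_h/(1+r_h)$. The inequalities $\ln(1+\mu)\le w_j\mu+\psi(w_j)$ and $n_h!\le e\sqrt{n_h}(n_h/e)^{n_h}$ give
\begin{align*}
\ln P(z)&\le\sum_hz_hr_h+\sum_j\psi(w_j),\\
\ln\big(n_h!\,e^{z_h}z_h^{-n_h}\big)&\le n_h\ln(1+r_h)-z_hr_h+O(\ln n).
\end{align*}
Feasibility gives $\sum_hn_h\ln(1+r_h)\le n\int_\rho^{1-\rho}\tau+o(n)$. Convexity gives $\sum_j\psi(w_j)\le n\int_0^1\psi(w)$. So~\eqref{eq:capacity} yields
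\[
\Ex f(S)\le\ln\Ex\det(I+M_S)\le n\int_\rho^{1-\rho}\tau+n\int_0^1\psi(w)+o(n).
\]

Let $F$ be the matrix with columns $a_v$ for $v\in S$. The gradient of $\ln\det(I+F^\top F)$ is $2F(I+F^\top F)^{-1}$. Its singular values are at most $1$, so its Frobenius norm is at most $\sqrt k$. All variances are $O(1/n)$. Hence $f(S)$ is an $O(1)$-Lipschitz function of independent standard Gaussians.

By Gaussian concentration, $f(S)$ exceeds its mean by $\eta n/2$ with probability $e^{-\Omega(\eta^2n^2)}$. There are at most $(nN+1)^k=e^{O(cn^2+n\ln n)}$ sets $S$. A union bound completes the proof when $c$ is small enough.
\end{proof}

\begin{lemma}\label{lm:integral}
$\int_0^1\psi(w)\,dx=\int_0^1\kappa(y)\,dx$.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:y} says that $\frac{d}{dx}\kappa(y)=(y/w^2-1/w)\,w'$. Together with $(xy)'=w$, this gives
\[
\frac d{dx}\Big[x\Big(\kappa(y)+\ln w+\frac yw-y\Big)\Big]=\kappa(y)-\psi(w).
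\]
The bracket tends to $0$ as $x\to0$. It also vanishes at $x=1$, where $y=\alpha$ and $w=\alpha/s(\alpha)=1$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $n$ and all $N$ with $n^4\le N\le e^{cn}$. There is a distribution on streams of length at most $W=nN$, with one knapsack and all costs $\Theta_\varepsilon(1/n)$, on which every randomized one-pass algorithm with at most $W/n^4$ bits has
\[
\Ex f(S)\le(\alpha^*+\varepsilon)\,\Ex\,\OPT .
\]
This holds for the linear kernel and for the squared exponential kernel.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:integral}, we can choose $\rho$ with $\int_0^1\psi(w)\le\int_\rho^{1-\rho}\kappa(y)+\varepsilon V/3$. Apply Lemma~\ref{lm:decoy} with $\eta=\varepsilon V/3$. By Lemma~\ref{lm:miss} and~\eqref{eq:tight}, the output satisfies $f(S)\le(\alpha+\frac23\varepsilon)nV$ except with probability $O(n^{-1/2})$.

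We always have $f(S)\le k\max_v\|a_v\|$. Also $\Ex\max_v\|a_v\|^2=O(1)$, because $N\le e^n$. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(n)$ to $\Ex f(S)$. Comparing with~\eqref{eq:opt} proves the claim for the linear kernel with $\sigma=1$.

Now use the same points with $K(a,a')=\exp(-\|a-a'\|^2/(2n))$ and $\sigma^{-2}=n$. With probability $1-e^{-\Omega(n)}$, all points have norm $O(1)$. Let $G$ be the Gram matrix of a feasible set $S$, and let $\Delta=\operatorname{diag}(e^{-\|a_v\|^2/(2n)})$. Expanding the exponential gives
\[
I+nK_{S,S}=\Delta\big(I+G+n\mathbf 1\mathbf 1^\top+C\big)\Delta,
\]
where $C\succeq0$ has diagonal entries $O(1/n)$. So every feasible utility changes by $O(\ln n)$. All feasible utilities are at most $k\ln(1+n)$, so the exceptional events again contribute $o(n)$.
\end{proof}

Repeating the constraint gives the same bound for every $d$. Rounding coordinates to multiples of $n^{-2}$ changes feasible linear-kernel utilities by $o(1)$, by the gradient bound in Lemma~\ref{lm:decoy}. The theorem thus does not rely on inputs of high precision.

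\section{Related Work}\label{sec:related}

\begin{table}[h]
\centering\small
\caption{Ratios for active set selection in small memory, omitting $\varepsilon$ and letting $\delta\to0$.}\label{tbl:compare}
\begin{tabular}{|l|c|c|c|}\hline
\textbf{Result}&\textbf{Data model}&\textbf{Constraint}&\textbf{Ratio}\\\hline
Badanidiyuru et al.~\cite{sieve}&append-only&cardinality&$1/2$\\
Hajiaghayi et al.~\cite{hmm}&append-only&$1$-knapsack&$1/2$\\
Yu et al.~\cite{yxc}&append-only&$d$-knapsack&$1/(1+2d)$\\
Wang et al.~\cite{wlt}&append-only&$d$-knapsack&$1/(1+d)$\\
Epasto et al.~\cite{epasto}&sliding window&cardinality&$1/3$\\
Wang et al.~\cite{wlt}&sliding window&$d$-knapsack&$1/(2+2d)$\\\hline
Theorem~\ref{thm:upper}&sliding window&$d$-knapsack&$\alpha^*\approx0.612$\\
Theorem~\ref{thm:lower}&append-only&$1$-knapsack&at most $\alpha^*$\\\hline
\end{tabular}
\end{table}

\textbf{Submodular maximization in streams.}
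The earlier results in Table~\ref{tbl:compare} hold for all monotone submodular functions and also allow large costs. For that class, beating $\frac12$ requires memory nearly linear in the stream length~\cite{fnsz}. We know of no published small-memory guarantee above $\frac12$ for the information gain that holds for all kernels and noise levels.

The sliding-window algorithms of~\cite{cnz,epasto,wlt} descend from smooth histograms~\cite{bo}, and so does our use of checkpoints. Those algorithms compare checkpoints through their utilities. The tree argument in Lemma~\ref{lm:average} is a log-determinant version of the martingale argument for uniformly convex spaces~\cite{pisier}. The Jensen gap it bounds is the S-divergence studied by Sra~\cite{sra}.

\textbf{Determinants and experimental design.}
The closest predecessor of \PS{} is the online algorithm of Eghbali, Saunderson and Fazel~\cite{esf}. They assign weights greedily using a smoothed trace function whose gradient reverses the semidefinite order. They optimize this function numerically through L\"owner's theorem. Their decisions are irrevocable, and their bound trades the ratio against budget violation. We use the same greedy step with fixed prices, and we identify the optimal function for our problem.

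Deriving an algorithm and a matching lower bound from one differential equation follows Devanur and Jain~\cite{dj}. Our hard stream is a subspace analogue of the triangular instance for online matching~\cite{kvv}. The distribution in Lemma~\ref{lm:round} was used for Bayesian design by Derezi\'nski, Liang and Mahoney~\cite{dlm}.

Composable coresets approximate a $k\times k$ determinant within $\tilde O(k)^k$~\cite{imor}. This is an additive error of order $k\log k$ in $f$, which can exceed the optimum. Woodruff and Yasuda~\cite{wy} build streaming coresets by thresholding leverage scores, which is also an ellipsoid test. Braverman et al.~\cite{bdm} maintain spectral approximations over sliding windows. Their summaries consist of reweighted rows and do not address budgeted selection.

\section{Conclusion}\label{sec:conclusion}

We determined the optimal small-memory ratio for active set selection over sliding windows under a fixed number of knapsack constraints with small costs. It equals $\alpha^*\approx0.612$, and neither expiry nor additional budgets lower it.

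Three questions remain open. Our lower bound uses unequal costs, so a pure cardinality constraint may allow a larger ratio. Our memory bound is exponential in $1/\varepsilon^2$, and a practical index would need a milder dependence. Finally, we do not determine the ratio when single elements can use a constant fraction of a budget.

\begin{thebibliography}{99}\small
\bibitem{sieve} A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: massive data summarization on the fly. KDD, 2014.
\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{bdm} V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. Woodruff, S. Zhou. Near optimal linear algebra in the online and sliding window models. FOCS, 2020.
\bibitem{bo} V. Braverman, R. Ostrovsky. Smooth histograms for sliding windows. FOCS, 2007.
\bibitem{cnz} J. Chen, H. L. Nguyen, Q. Zhang. Submodular maximization over sliding windows. arXiv:1611.00129.
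\bibitem{dlm} M. Derezi\'nski, F. Liang, M. Mahoney. Bayesian experimental design using regularized determinantal point processes. arXiv:1906.04133.
\bibitem{dj} N. Devanur, K. Jain. Online matching with concave returns. STOC, 2012.
\bibitem{esf} R. Eghbali, J. Saunderson, M. Fazel. Competitive online algorithms for resource allocation over the positive semidefinite cone. arXiv:1802.01312.
\bibitem{epasto} A. Epasto, S. Lattanzi, S. Vassilvitskii, M. Zadimoghaddam. Submodular optimization over sliding windows. WWW, 2017.
\bibitem{fnsz} M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. \emph{J. ACM}, 2023.
\bibitem{glicksberg} I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. AMS}, 1952.
\bibitem{hmm} M. Hajiaghayi, D. Mittal, M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684.
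\bibitem{imor} P. Indyk, S. Mahabadi, S. Oveis Gharan, A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. SODA, 2020.
\bibitem{kvv} R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.
\bibitem{kt} A. Kulesza, B. Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem{ivm} N. Lawrence, M. Seeger, R. Herbrich. Fast sparse Gaussian process methods: the informative vector machine. NIPS, 2002.
\bibitem{pisier} G. Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 1975.
\bibitem{sra} S. Sra. Positive definite matrices and the S-divergence. \emph{Proc. AMS}, 2016.
\bibitem{wlt} Y. Wang, Y. Li, K.-L. Tan. Efficient representative subset selection over sliding windows. arXiv:1706.04764.
\bibitem{wy} D. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. arXiv:2204.03790.
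\bibitem{yxc} Q. Yu, E. L. Xu, S. Cui. Streaming algorithms for news and scientific literature recommendation: submodular maximization with a $d$-knapsack constraint. arXiv:1603.05614.
\end{thebibliography}
\end{document}
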